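\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Hh}{\mathcal{H}}

\title{Omega-Regular Reinforcement Learning Against an Opponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omega-regular objectives tell a reinforcement learning agent what to achieve in the long run.
The usual finite-time guarantees for them depend on properties of the unknown environment, such as its smallest transition probability or its mixing time.
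This paper shows that regret, counted in plays, needs no such dependence, even if a fully informed opponent controls part of the environment.
We consider turn-based stochastic games with $S$ states and $A$ actions, and objectives that are given by $m$-state parity automata and may change between plays.
We give a learner whose regret over $K$ plays is $\widetilde O(\sqrt{S^5A^3K\log m})$ for all transition probabilities.
We prove a matching lower bound for a wide range of parameters.
For a fixed objective, the regret drops to $\widetilde O(\sqrt{S^2AK\log m}+S^5A^3\log m)$.
The upper bounds also hold for the finite plays produced by standard reward translations, uniformly in the stopping probability, and they extend to $\omega$-regular reward machines.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) builds controllers from experience, and $\omega$-regular languages offer a precise way to say what these controllers are for.
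Specifications of this kind can be translated into scalar rewards~\cite{Hahn19}.
Such translations also exist for games, where part of the environment is hostile~\cite{Hahn20}, and for $\omega$-regular reward machines, which combine a B\"uchi condition with discounted rewards~\cite{Hahn23}.
Each translation is correct once its parameters are extreme enough.
How extreme they must be depends on the environment that is to be learned.

Some dependence on the environment is unavoidable when learning is measured in steps, because no finite number of steps rules out a rare transition~\cite{Yang22,Alur22}.
But steps are not the only cost.
A designer also wants to know how often the agent \emph{fails}: how many more runs violate the specification than would have to be conceded if the environment were known?
This quantity is the regret.
This paper shows that it is polynomial in the size of the environment and in the logarithm of the size of the specification automaton, whatever the transition probabilities are.
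We prove this in the setting of reactive synthesis, where an opponent works against the agent while it learns.

\subsection{Learning Against an Opponent}

Over an unbounded horizon, a transition of any positive probability can decide a play.
The learner must therefore take seriously transitions that she has never seen.
The usual remedy is optimism, and an opponent can exploit it.

\begin{example}[Jammed Door]
A robot can leave a room through a corridor, which succeeds with probability $1/2$, or push against a jammed door until either the door opens or its battery fails.
Each push opens the door with an unknown probability $x$.
Before each play, the opponent installs one of many batteries, and battery $j$ fails with probability $100^{-j}$ per push.
A robot that ignores the door loses a constant in every play if $x$ is large.
Now let $x=0$.
After a failure with battery $j$, the value $x=100^{-j}$ is still plausible, and it makes the door look attractive with battery $j+1$.
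An optimistic robot can thus be lured into one failure per battery.
\end{example}

The opponent can also withhold information.

\begin{example}[Helpful Opponent]
Suppose that the opponent may open the door himself, and does so whenever the robot is likely to succeed.
The robot wins these plays, but never sees a push succeed.
It learns only how $x$ compares with a threshold that the opponent has chosen.
\end{example}

There are infinitely many orders of magnitude that $x$ could have.
The key observation is that finite automata can compare $x$ with only finitely many of them, namely those close to monomials in the probabilities that have already been observed.
Only the outcomes of these comparisons have to be learned.

\subsection{Contributions}

Let $R(S,A,m,K)$ be the minimax regret over $K$ plays on turn-based arenas with $S$ states and $A$ actions, where each play has an objective given by a deterministic parity automaton with at most $m$ states.
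We prove that
\[
R(S,A,m,K)=\widetilde\Theta\Big(\min\big\{K,\ \sqrt{S^5A^3K\log m}\big\}\Big),
\]
where the tilde hides factors polynomial in $\log(SAK)$ and $\log\log m$.
The upper bound holds for all parameters (Theorem~\ref{thm:main}).
The lower bound holds when $m\ge(SA)^6$ and $K\le m^{c_0S^2A}$ for a constant $c_0>0$ (Theorem~\ref{thm:lower}).
If the objective is the same in all plays, the large polynomial moves to a term that grows only polylogarithmically in $K$ (Theorem~\ref{thm:fixed}), and the dependence on $\log m$ remains necessary (Proposition~\ref{prop:fixed}).
We also derive guarantees for reward machines and for plays of finite length (Section~\ref{sec:ext}).

These results bound numbers of plays.
They do not bound the length of a play, and our learners are not computationally efficient.

\subsection{Related Work}

In Markov decision processes (MDPs), $\omega$-regular objectives can be learned in the limit~\cite{Le24}.
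Finite-time guarantees have been obtained in terms of the smallest transition probability~\cite{Ashok19,Majumdar25} or a recurrence time~\cite{Perez24}.
For turn-based reachability games, PAC bounds are known in terms of the smallest transition probability~\cite{Ashok19} or the expected conditional distance~\cite{Asadi26}.
Guarantees against an uncontrolled opponent have been studied for numerical rewards, with bounds that depend on a mixing time, a diameter, or a horizon~\cite{Brafman02,Wei17,Tian21,Liu26}.
For a fixed objective, such dependence can be avoided by running a bandit algorithm~\cite{Auer02} on all positional strategies, but the resulting bound is exponential in $Sm$.
We know of no earlier polynomial bound for $\omega$-regular games that is independent of the transition probabilities.

The closest work is on horizon-free RL in MDPs~\cite{Li21,Zhang22,Zhou26}.
These algorithms first collect nearly as many samples of each relevant action as any strategy could, which an opponent can prevent.
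From Zhang, Ji, and Du~\cite{Zhang22} we take the idea of setting rarely seen transitions aside and estimating the others up to relative error.
Stability under relative errors goes back to~\cite{FW,Solan03,Chatterjee12}.
Our search for unseen transitions is a form of apple tasting~\cite{Helmbold00}.
Its weights favour optimistic experts, as in feel-good Thompson sampling~\cite{TZhang22} and deterministic apple tasting~\cite{Chase24}.
Describing a real vector by the signs of small integer linear forms is familiar from Frank and Tardos~\cite{Frank87}.

\section{Preliminaries}

We use the conventions $0\cdot\infty=0$ and $1^\infty=1$.
Vectors are compared componentwise, and all constants hidden by $O(\cdot)$ are absolute.

\subsection{Stochastic Games}

In the product of an environment with an automaton, many nodes share one unknown distribution.
We make this sharing explicit.
Fix a finite set $Z$ of \emph{dice}, where die $z$ has a finite set $E_z$ of \emph{faces}.
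Let $E$ be the disjoint union of these sets and let $d=|E|$.
An \emph{assignment} $p\in[0,1]^E$ gives a probability distribution on each $E_z$.
We write $d_+$ for the number of faces with $p_e>0$.

\begin{definition}[Game]
A game $G$ has a finite set of nodes, one of which is initial. Each node is
\begin{itemize}
\item a \emph{learner node} or an \emph{opponent node}, with a nonempty set of successors,
\item a \emph{chance node}, with a die and a successor for each of its faces, or
\item a \emph{terminal}, with a rational payoff in $[0,1]$.
\end{itemize}
Every non-terminal node has a natural number as its \emph{priority}.
The size of $G$ is its number of nodes.
\end{definition}

In a play, the players choose successors at their own nodes, and chance nodes roll their dice independently.
A play that reaches a terminal has the payoff of that terminal.
An infinite play has payoff $1$ if the largest priority seen infinitely often is even, and $0$ otherwise.
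Strategies may randomise and use the whole history.
A strategy is \emph{positional} if it fixes one successor for each node of its player.
We write $\pay(\sigma,\tau)$ for the expected payoff and $\val(G)=\sup_\sigma\inf_\tau\pay(\sigma,\tau)$ for the value.
We use two classical results.

\begin{theorem}[Positional Determinacy~\cite{CJH04}]\label{thm:det}
Both players have optimal positional strategies.
In particular, $\val(G)=\max_\sigma\min_\tau\pay(\sigma,\tau)$ over positional strategies, and every positional $\sigma$ has a positional best response.
\end{theorem}

A \emph{forest} of a finite Markov chain selects one outgoing edge at each transient node without forming a cycle.
Parallel edges are allowed.
The weight of a forest is the product of the probabilities of its edges.

\begin{theorem}[Forest Formula~{\cite[Chapter~6]{FW}}]\label{thm:forest}
Let $v$ be a transient node and let $C$ be a set of recurrent nodes.
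The probability that the first recurrent node reached from $v$ lies in $C$ is the total weight of the forests that lead from $v$ to $C$, divided by the total weight of all forests.
\end{theorem}

Under positional strategies, the payoff is almost surely determined by the bottom strongly connected component that the play enters.
This gives the following consequence.

\begin{corollary}[Stability]\label{cor:stable}
In a game with at most $n$ non-terminal nodes, changing each edge probability by a factor in $[e^{-\eta},e^{\eta}]$ changes the expected payoff of each pair of positional strategies by a factor in $[e^{-2n\eta},e^{2n\eta}]$.
\end{corollary}

\subsection{Omega-Regular Specifications}

An \emph{arena} has $S$ states, each owned by the learner or the opponent, an initial state, $A$ actions, and transition probabilities $P(s'\mid s,a)$.
The owner of the current state chooses the action, and plays are infinite.
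An \emph{objective} is a deterministic parity automaton that reads the transitions $(s,a,s')$ of a play.
The payoff is $1$ if it accepts and $0$ otherwise.
Every $\omega$-regular language can be given in this form.

The product of an arena with an automaton is a game.
It has player nodes $(s,q)$ and chance nodes $(s,q,a)$, both with the priority of the automaton state $q$.
The node $(s,q,a)$ rolls the die $(s,a)$, whose faces are the states of the arena.
For an automaton with $m$ states, the product has size $Sm(A+1)$, with $|Z|=SA$ and $d=S^2A$.

\subsection{Regret}

The learner knows the dice, their faces, a size bound $n$, and the number $K$ of plays.
She knows nothing about $p$, not even its support.
For $k=1,\dots,K$, the opponent announces a game $G_k$ of size at most $n$, and the two play it once.
The learner observes the whole play, including the faces rolled, and receives its payoff $f_k$.
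The opponent knows $p$, the learner's algorithm, and the past.
The \emph{regret} is
\[
\Reg=\E\sum_{k=1}^K\big(\val(G_k)-f_k\big).
\]
If the opponent always plays a best response, $\Reg/K$ is the average suboptimality of the learner's strategies.

For arenas, the opponent announces an objective with at most $m\ge2$ states before each play.
We define $R(S,A,m,K)$ as the infimum over learners of the supremum of the regret over arenas and opponents.
Observing an infinite play is an idealisation; Section~\ref{sec:ext} gives a version with finite plays.

\section{Learning Omega-Regular Games}

Our learners treat faces in two ways.
Faces that have been seen often enough are estimated up to relative error.
The remaining faces of a die are replaced by a single \emph{jackpot}, which wins the play at once.
The main task is to choose the probabilities of the jackpots.

We assume $n,d,K\ge2$ and put $N=ndK$ and $\Lambda=\ln N$.
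Let $J_1$ be the least power of two that is at least $N^4$, let
\[
L=3\ln(2dK\log_2J_1),
\]
and let $J_0$ be the least power of two that is at least $4L$.
Then $L=O(\log(dK\Lambda))=O(\Lambda)$, $L\le N^2$, and $J_0\le J_1$.

\subsection{Known Faces: Optimistic Estimates}

We may assume that each die reads its outcomes from an infinite tape of independent samples, which neither player sees in advance.
A die becomes \emph{closed} after a play that rolls it infinitely often, and later rolls use fresh samples.
Until then it is \emph{open}.
For $p_e>0$, let $t_{e,j}$ be the position of the $j$-th occurrence of $e$ on its tape.
We ignore the null event that one of these positions does not exist.

The following notions are fixed at the start of each play.
A face is \emph{known} if it has occurred at least $J_0$ times, and \emph{hidden} otherwise.
It is \emph{saturated} if it has occurred at least $J_1$ times.
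Let $D$ be the set of known faces, let $D_z=D\cap E_z$, and let
\[
b^*_k(z)=\sum_{e\in E_z\setminus D}p_e
\]
be the hidden mass of $z$ in play $k$.
Closed dice have hidden mass $0$.
For $e\in D$, let $j_e$ be the largest power of two that exceeds neither $J_1$ nor the number of occurrences of $e$.
The \emph{confidence box} of play $k$ is
\[
\mathcal B_k=\Big\{w\in\mathbb R^D:\ \big|w_e\,t_{e,j_e}/j_e-1\big|\le\sqrt{L/j_e}\ \text{ for all }e\in D\Big\}.
\]
Since $\sqrt{L/j_e}\le1/2$, its vectors are positive.
Call the tapes \emph{typical} if $|p_et_{e,j}/j-1|\le\sqrt{L/j}$ for all $e$ with $p_e>0$ and all powers of two $j\in[J_0,J_1]$.
For typical tapes, the restriction $p_D$ of $p$ always lies in the box.

\begin{lemma}\label{lem:typical}
The tapes are typical with probability at least $1-1/K$.
\end{lemma}
\begin{proof}
Fix $e$ and $j$, and let $\epsilon=\sqrt{L/j}\le1/2$.
If $p_et_{e,j}>(1+\epsilon)j$, then $e$ occurs at most $j-1$ times among the first $\lfloor(1+\epsilon)j/p_e\rfloor$ entries.
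If $p_et_{e,j}<(1-\epsilon)j$, then it occurs at least $j$ times among the first $\lfloor(1-\epsilon)j/p_e\rfloor$ entries.
In both cases a binomial variable is at least $\epsilon j$ away from its mean, which is at most $3j/2$ in the first case and $(1-\epsilon)j$ in the second.
By the Chernoff bounds, each case has probability at most $\exp(-\epsilon^2j/3)=\exp(-L/3)$.
There are at most $d\log_2J_1$ pairs $(e,j)$.
\end{proof}

\begin{definition}[Model Game]
For a positive vector $w\in\mathbb R^D$ and $b\in[0,1)^Z$, the game $G_k[w,b]$ is obtained from $G_k$ by changing each chance node according to its die $z$.
\begin{itemize}
\item If $D_z=\emptyset$, the node becomes a terminal with payoff $1$.
\item Otherwise it moves to a new terminal with payoff $1$, the jackpot, with probability $b(z)$.
With the remaining probability it rolls a face $e\in D_z$, chosen in proportion to $w_e$.
If $z$ is open, the node also gets an even priority larger than all priorities of $G_k$.
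\end{itemize}
The \emph{optimistic value} of $b$ is $U_k(b)=\max_{w\in\mathcal B_k}\val(G_k[w,b])$.
\end{definition}

The maximum exists because the value is continuous in $w$, by Corollary~\ref{cor:stable}.
Let $f^+$ be the payoff of a play of $G_k[w,0]$, and let $N_z$ be its number of rolls of $z$.
For any strategies, the expected payoff in $G_k[w,b]$ satisfies
\begin{equation}\label{eq:loss}
1-\pay_{w,b}(\sigma,\tau)=\E^{\sigma,\tau}_{w,0}\Big[(1-f^+)\prod_z(1-b(z))^{N_z}\Big].
\end{equation}
In particular, $U_k$ is monotone in $b$.

Both of our learners have the following form.
After seeing $G_k$, the learner chooses a vector $\beta_k\in[0,1)^Z$.
She takes $w_k\in\mathcal B_k$ that attains $U_k(\beta_k)$, and plays an optimal positional strategy $\sigma_k$ of $G_k[w_k,\beta_k]$.
Let $n_k(z)$ be the number of rolls of $z$ in play $k$, counted up to and including the first roll of any die that shows a hidden face.
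If there is no such roll, the whole play is counted.
The \emph{penalty} of a vector $b$ is
\[
\pen_k(b)=\min\Big\{1,\ \sum_zn_k(z)\,b(z)\Big\}.
\]
It measures how many jackpots $b$ had promised for this play.
We will show that the regret is governed by the \emph{search cost}
\[
\Gamma=\sum_{k=1}^K\big(\val(G_k)-U_k(\beta_k)+\pen_k(\beta_k)\big).
\]
We need a variant of the subadditivity of the Hellinger distance (cf.~\cite{Foster21}), and include its proof.

\begin{lemma}\label{lem:change}
Fix a game, strategies for both players, and two assignments $p,\tilde p$ with expectations $\E,\tilde\E$.
Let $\Delta_z=\sum_{e\in E_z}(\sqrt{p_e}-\sqrt{\tilde p_e})^2$.
Let $\nu$ be a stopping time, and let $N_z^\nu$ count the rolls of $z$ up to $\nu$.
For every measurable function $F$ from plays to $[0,1]$ and every $\alpha\in(0,1]$,
\[
\tilde\E F\le\E F+\alpha+\Pr\nolimits_p(\nu<\infty)+\frac{12}\alpha\sum_z\Delta_z\,\E N_z^\nu .
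\]
\end{lemma}
\begin{proof}
By approximation in $L^1$ under the sum of the two laws, we may assume that $F$ depends only on the first $I$ moves.
Let $M_i$ be the expectation of $F$ when the first $i$ moves are continued under $\tilde p$, and let $\varphi(x)=x+\alpha x^2$.

Consider a move that rolls $z$.
Let $g_e\in[-1,1]$ be the increment of $M_i$ on face $e$, and let $V=\sum_ep_eg_e^2$.
We have $\sum_e\tilde p_eg_e=0$ and $p_e-\tilde p_e=2\sqrt{p_e}\,\delta_e-\delta_e^2$, where $\delta_e=\sqrt{p_e}-\sqrt{\tilde p_e}$.
The Cauchy--Schwarz inequality gives $|\sum_ep_eg_e|\le2\sqrt{\Delta_zV}+\Delta_z$.
As $|\varphi'|\le3$ on $[0,1]$, the expected increment of $\varphi(M_i)$ under $p$ is at least
\[
\alpha V-6\sqrt{\Delta_zV}-3\Delta_z\ \ge\ -12\Delta_z/\alpha .
\]
At a player's move, the expected increment is nonnegative by convexity.
Sum these bounds up to $\min\{\nu,I\}$.
The claim follows from $x\le\varphi(x)\le x+\alpha$, $M_0=\tilde\E F$, and $M_{\min\{\nu,I\}}\le F+\mathbf 1\{\nu<\infty\}$.
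\end{proof}

\begin{lemma}\label{lem:decomp}
However the vectors $\beta_k$ are chosen, $\Reg\le\E\,\Gamma+O(\sqrt{d_+L\Lambda K})$.
\end{lemma}
\begin{proof}
We have to bound $\E\sum_k(U_k(\beta_k)-\pen_k(\beta_k)-f_k)$.
Each term is at most $1$, so we may assume $K\ge d_+L\Lambda$.
By Lemma~\ref{lem:typical}, the plays with $p_D\notin\mathcal B_k$ contribute at most $1$ in total.
Condition on the history before a play $k$ with $p_D\in\mathcal B_k$, and on $G_k$.
Let $\tau$ be the opponent's strategy in this play.

\emph{Saturated faces.}
Let $\tilde w$ equal $p$ on saturated faces and $w_k$ on the other known faces.
Since $\sqrt{L/J_1}\le1/N$, the entries of $\tilde w$ and $w_k$ differ by a factor of at most $e^{3/N}$.
The edge probabilities of $G_k[\tilde w,\beta_k]$ and $G_k[w_k,\beta_k]$ therefore differ by a factor of at most $e^{6/N}$.
Apply Corollary~\ref{cor:stable} to $\sigma_k$ and a positional best response in $G_k[\tilde w,\beta_k]$.
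This gives
\[
\pay_{\tilde w,\beta_k}(\sigma_k,\tau)\ge e^{-12n/N}U_k(\beta_k)\ge U_k(\beta_k)-6/K .
\]

\emph{Hidden faces.}
Let $\tilde p$ agree with $p$ on hidden faces, and divide the remaining mass of each die in proportion to $\tilde w$.
For a play of $G_k$, let $H_k=1$ if a hidden face occurs or an open die is rolled infinitely often, and let $H_k=0$ otherwise.
Put
\[
F=1-(1-H_k)(1-f_k)\prod_z(1-\beta_k(z))^{n_k(z)} .
\]
Then $1-\tilde\E F$ is the right-hand side of~\eqref{eq:loss} for $(\tilde w,\beta_k)$, with the extra factor $\prod_z(1-b_k^*(z))^{N_z}\le1$ inside the expectation.
Hence $\tilde\E F\ge U_k(\beta_k)-6/K$.
Moreover, $F\le f_k+H_k+\pen_k(\beta_k)$ on every play.

\emph{The other faces.}
Call a face \emph{active} if it is known but not saturated.
For an active face, $|\tilde w_e-p_e|\le4p_e\sqrt{L/j_e}$, and so $(\sqrt{\tilde w_e}-\sqrt{p_e})^2\le16Lp_e/j_e$.
Nonzero Euclidean vectors satisfy $\big\|\frac{\|y\|}{\|x\|}x-y\big\|\le2\|x-y\|$.
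Taking $x=\sqrt{\tilde w}$ and $y=\sqrt p$ on $D_z$ yields
\[
\Delta_z\le64L\sum_{e\in E_z\text{ active}}p_e/j_e .
\]
Let $N_e$ be the number of occurrences of $e$ in play $k$, and let $Y_k=\sum_{e\text{ active}}\min\{1,N_e/j_e\}$.
Let $\nu$ be the first time at which some active face $e$ has occurred $j_e$ times in this play.
Then $\Pr(\nu<\infty)\le\E Y_k$.
For an active face $e\in E_z$, the number $p_e\E N_z^\nu$ is the expected number of occurrences of $e$ up to $\nu$, which is at most $\E\min\{j_e,N_e\}$.
Thus $\sum_z\Delta_z\E N_z^\nu\le64L\,\E Y_k$, and Lemma~\ref{lem:change} gives
\[
U_k(\beta_k)-\E\big[f_k+\pen_k(\beta_k)\big]\le\frac6K+\alpha+\E H_k+\Big(1+\frac{768L}\alpha\Big)\E Y_k .
\]

\emph{Summation.}
A face occurs in at most $J_0$ plays in which it is hidden, and a die is closed only once.
So $\sum_kH_k\le d_+J_0+|Z|=O(d_+L)$.
Next, consider the plays in which a given face is active with $j_e=j$.
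All of them start with between $j$ and $2j-1$ earlier occurrences, so the face contributes at most $2$ to $\sum_kY_k$ over these plays.
Hence $\sum_kY_k\le2d_+\log_2J_1=O(d_+\Lambda)$.
Now take $\alpha=\sqrt{d_+L\Lambda/K}$.
\end{proof}

\subsection{Hidden Faces: Finitely Many Experts}

We now construct a finite set of experts, each of which proposes jackpot probabilities before every play.
No finite list of numbers would do, since $p$ has no known scale.
The experts therefore express their proposals in terms of the observations.

For $p_e>0$, let $u_e=J_0/t_{e,J_0}$.
The learner has this number as soon as $e$ is known.
For typical tapes, $1/2\le p_e/u_e\le3/2$.
For an integer vector $a$ we write $u^a=\prod_eu_e^{a_e}$.

\begin{definition}[Expert]
Take $2d$ real variables: $y_e$ for $e\in E$, and $x_{z,i}$ for $z\in Z$ and $1\le i\le|E_z|$.
Consider the inequalities
\begin{equation}\label{eq:ineq}
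\textstyle\sum_ea_ey_e+j\le x_{z,i}
\end{equation}
for all $z$, $i$, $a\in\{-n,\dots,n\}^E$, and integers $|j|\le2N^2$.
An \emph{expert} is a set of these inequalities that consists of exactly those satisfied by some point of $\mathbb R^{2d}$.
Let $\Hh$ be the set of experts.

In play $k$, an expert $h$ proposes the following vector $b_k^h$.
If $D_z=\emptyset$, then $b_k^h(z)=0$.
Otherwise $b_k^h(z)=o/(1+o)$, where the odds $o$ are the largest number $u^a(1+1/N)^j$ such that $a$ vanishes outside $D$ and $h$ contains the inequality indexed by $(z,|D_z|,a,j)$.
If there is no such number, then $o=0$.
\end{definition}

\begin{lemma}\label{lem:expert}
We have $\ln|\Hh|=O(d^2\Lambda)$.
If the tapes are typical, there is an expert $h^*$ such that
\begin{enumerate}
\item[(a)] $\sum_k\pen_k(b_k^{h^*})\le2dJ_0$, and
\item[(b)] $U_k(b_k^{h^*})\ge\val(G_k)-1/K$ for every $k$.
\end{enumerate}
\end{lemma}
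\begin{proof}
There are $I=d(2n+1)^d(4N^2+1)$ inequalities.
Slightly increasing all $x_{z,i}$ moves a point off the corresponding hyperplanes without changing its expert.
An arrangement of $I$ hyperplanes in $\mathbb R^{2d}$ has at most $(I+1)^{2d}$ open cells.
This proves the first claim.

The tape of $z$ determines the order in which its faces become known.
Let $o_{z,i}$ be the odds $b/(1-b)$ of its hidden mass $b$ when exactly $i$ faces are known.
Taking logarithms to the base $1+1/N$, let $h^*$ be the expert of the point $y_e=\log u_e$, $x_{z,i}=\log o_{z,i}$.
If $p_e=0$, we take $y_e=0$.
If $o_{z,i}$ is zero or undefined, we take $x_{z,i}$ so small that all its inequalities fail.
Call the numbers $u^a(1+1/N)^j$ with $a\in\{-n,\dots,n\}^D$ and $|j|\le2N^2$ \emph{thresholds}.
For each die with a known face, $h^*$ rounds the true odds down to the nearest threshold, or to $0$ if there is none.
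In particular, $b_k^{h^*}\le b_k^*$.

(a)
Let $e\in E_z$ with $p_e>0$.
In a play in which $e$ is hidden, the rolls counted by $n_k(z)$ end no later than the next occurrence of $e$.
Over all such plays, they are therefore distinct tape positions up to $t_{e,J_0}$.
Hence
\[
\sum_k\pen_k(b_k^{h^*})\le\sum_k\sum_zn_k(z)b_k^*(z)\le\sum_{e:\,p_e>0}p_et_{e,J_0}\le2dJ_0 .
\]

(b)
Write $b=b_k^*$ and $b'=b_k^{h^*}$.
The game $G_k[p_D,b]$ differs from the true game only in declaring more plays won, so its value is at least $\val(G_k)$.
We also have $p_D\in\mathcal B_k$.
By Theorem~\ref{thm:det}, it suffices to show that replacing $b$ by $b'$ lowers the expected payoff of each positional pair by at most $1/K$.

Fix such a pair and consider the Markov chain that it induces on $G_k[p_D,0]$.
For a chance node $v$ with die $z$, let $N_v$ be the number of visits to $v$.
By~\eqref{eq:loss}, the decrease is at most the sum over all chance nodes $v$ of
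\begin{equation}\label{eq:term}
\E\Big[(1-f^+)\big((1-b'(z))^{N_v}-(1-b(z))^{N_v}\big)\Big].
\end{equation}
We show that each term is at most $1/N$, which suffices because $n/N\le1/K$.
Let $r$ be the probability that the chain, started at $v$, never returns to $v$.

If $r=0$, then $N_v\in\{0,\infty\}$ almost surely.
If $z$ is open, $N_v=\infty$ implies $f^+=1$.
If $z$ is closed, then $b(z)=b'(z)=0$.
In both cases~\eqref{eq:term} vanishes.

Now let $r>0$.
Given $N_v\ge1$, the variable $N_v$ is geometric with parameter $r$.
So~\eqref{eq:term} is at most
\begin{equation}\label{eq:odds}
\frac r{r+o'}-\frac r{r+o},
\end{equation}
where $o$ and $o'$ are the odds of $b(z)$ and $b'(z)$.
Redirect all edges that enter $v$ to a new absorbing node.
Then $r$ is the probability of ending in some other recurrent class.
In the forest formula for $r$, the normalising constants of the chance nodes cancel.
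Thus $r$ is a quotient of two nonempty sums, each of at most $d^n$ monomials in $p_D$ of degree at most $n$.
Let $p^a$ be the quotient of their largest monomials.
Then $a\in\{-n,\dots,n\}^D$ and $\sum_e|a_e|\le2n$.
The number $r$ is within a factor $d^n$ of $p^a$, and hence within a factor $(4d)^n$ of $u^a$.
Since $(1+1/N)^{2N^2}\ge4^N\ge N(4d)^n$, the thresholds with exponent $a$ form a geometric progression of ratio $1+1/N$ that spans $[r/N,rN]$.
Consequently $o\le r/N$, or $o'\ge rN$, or $o'\ge o/(1+1/N)$.
In each case~\eqref{eq:odds} is at most $1/N$.
\end{proof}

The expert $h^*$ depends on the whole tapes.
This is harmless, because we only use it in inequalities that hold for each outcome.
From now on, let $B=\ln|\Hh|+2dJ_0=O(d^2\Lambda)$.

\subsection{Reinforcement Learning: Combining the Experts}

The opponent decides which dice are tested.
We therefore combine the proposals so that, whichever promise fails, many experts share the blame.
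Let $\mu$ be a distribution on $\Hh$ and let $\gamma\in(0,1]$.
The \emph{$\gamma$-quantile} of $\mu$ in play $k$ is the vector $\beta$ given by
\[
\beta(z)=\max\big\{x:\ \mu\{h:b_k^h(z)\ge x\}\ge\gamma\big\}.
\]

\begin{lemma}\label{lem:quantile}
The $\gamma$-quantile satisfies $\mu\{h:b_k^h\not\le\beta\}<\gamma|Z|$.
Whatever happens in play $k$, it also satisfies $\gamma\,\pen_k(\beta)\le\sum_h\mu(h)\pen_k(b_k^h)$.
\end{lemma}
\begin{proof}
By maximality, $\mu\{h:b_k^h(z)>\beta(z)\}<\gamma$ for each $z$.
This gives the first claim.
For the second, choose $0\le c_z\le n_k(z)\beta(z)$ with $\sum_zc_z=\pen_k(\beta)$.
This sum is at most $1$, so $\pen_k(b_k^h)\ge\sum_zc_z\mathbf 1\{b_k^h(z)\ge\beta(z)\}$ for every $h$.
Now average over $\mu$.
\end{proof}

\begin{theorem}[Changing Objectives]\label{thm:main}
There is a deterministic learner such that, for every assignment $p$ and every opponent,
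\[
\Reg=O\Big(\sqrt{|Z|\,d^2\Lambda K}+\sqrt{d_+L\Lambda K}\Big).
\]
In particular, $R(S,A,m,K)=\widetilde O(\sqrt{S^5A^3K\log m})$.
\end{theorem}
\begin{proof}
Let $\gamma=\sqrt{B/(|Z|K)}$.
If $\gamma>1$, the claim follows from $\Reg\le K$.
Otherwise, write $v_k(h)=U_k(b_k^h)$ and $\pi_k(h)=\pen_k(b_k^h)$.
The learner starts with weights $W_1(h)=1$ and proceeds as follows in play $k$.
\begin{enumerate}
\item She normalises $W_k$ to a distribution $\mu_k$ and lets $\beta_k$ be its $\gamma$-quantile.
\item She plays the strategy $\sigma_k$ determined by $\beta_k$.
\item She sets $W_{k+1}(h)=W_k(h)\,\big(1+\tfrac\gamma2v_k(h)\big)\big(1-\tfrac12\pi_k(h)\big)$.
\end{enumerate}
An expert thus gains weight by promising a high value, and loses weight by promising jackpots on dice that are then rolled often.

Let $\bar v_k$ and $\bar\pi_k$ be the averages under $\mu_k$.
In play $k$, the total weight is multiplied by at most $\exp(\frac\gamma2\bar v_k-\frac12\bar\pi_k)$.
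Suppose that the tapes are typical.
For $x\in[0,1]$ we have $\ln(1+x)\ge x-x^2$ and $\ln(1-x/2)\ge-x$.
Comparing $W_{K+1}(h^*)$ with the total weight gives
\[
\sum_k\Big(\frac\gamma2v_k(h^*)-\frac{\gamma^2}4-\pi_k(h^*)\Big)\le\ln|\Hh|+\sum_k\Big(\frac\gamma2\bar v_k-\frac12\bar\pi_k\Big).
\]
With Lemma~\ref{lem:expert}(a), this becomes
\[
\sum_k\big(v_k(h^*)-\bar v_k+\bar\pi_k/\gamma\big)\le2B/\gamma+\gamma K/2 .
\]
Lemma~\ref{lem:quantile} and the monotonicity of $U_k$ give $\bar v_k\le U_k(\beta_k)+\gamma|Z|$ and $\pen_k(\beta_k)\le\bar\pi_k/\gamma$.
Together with Lemma~\ref{lem:expert}(b), we obtain
\[
\Gamma\le1+2B/\gamma+2\gamma|Z|K=1+4\sqrt{|Z|BK}.
\]
Since $\Gamma\le2K$ always holds, atypical tapes add at most $2$ to $\E\,\Gamma$.
Lemma~\ref{lem:decomp} completes the proof.
\end{proof}

When the game never changes, the learner has a single value to aim for, and she can search for it.

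\begin{theorem}[Fixed Objective]\label{thm:fixed}
If all $G_k$ equal one game $G$, there is a deterministic learner such that, for every assignment $p$ and every opponent,
\[
\Reg=O\Big(\sqrt{d_+L\Lambda K}+|Z|\,d^2\Lambda\log^3K\Big).
\]
For arenas this is $\widetilde O(\sqrt{d_+K\log m}+S^5A^3\log m)$, where $d_+\le S^2A$ is the number of transitions of positive probability.
\end{theorem}
\begin{proof}
We keep the notation $v_k,\pi_k$, but now use the weights $W_k(h)=\prod_{i<k}(1-\pi_i(h)/2)$.
For a real number $\theta$, called a \emph{level}, let $\Hh_k(\theta)$ be the set of experts with $v_i(h)\ge\theta$ for all $i\le k$.
Let $\Phi_k(\theta)$ be its total weight.
The level is \emph{refuted} if $\Phi_k(\theta)<\exp(-2dJ_0)$.
Levels $\theta\le0$ are never refuted, since the empty expert keeps weight $1$.
For typical tapes, Lemma~\ref{lem:expert} shows that levels up to $v^\circ=\val(G)-1/K$ are never refuted.

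To \emph{use} an unrefuted level $\theta$ in play $k$, the learner normalises the weights on $\Hh_k(\theta)$ and takes the $1/|Z|$-quantile as $\beta_k$.
By Lemma~\ref{lem:quantile}, some $h\in\Hh_k(\theta)$ has $b_k^h\le\beta_k$, so $U_k(\beta_k)\ge\theta$.
The same lemma gives
\[
\Phi_{k+1}(\theta)\le\Phi_k(\theta)\exp\big(-\pen_k(\beta_k)/(2|Z|)\big).
\]
The penalties $\pen_k(\beta_k)$ of the plays that use one level therefore sum to at most $B'=\lceil2|Z|B+1\rceil$.

The learner keeps a number $\bar\theta$, initially $1$, and works in \emph{segments}.
A segment consists of stages $i=1,2,\dots$, where stage $i$ uses the level $\bar\theta-2^{-i}$ for $2^iB'$ plays.
If the current level is found to be refuted before a play, it becomes the new $\bar\theta$ and a new segment starts.

Suppose that the tapes are typical, so that $g=\bar\theta-v^\circ$ always lies in $[0,2]$.
Let the cost of play $k$ be $v^\circ-U_k(\beta_k)+\pen_k(\beta_k)$.
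The costs sum to $\Gamma-1$.
If stage $i$ lasts $T$ plays, its cost is at most $B'+T(2^{-i}-g)$.
So every stage costs at most $2B'$, and a completed stage costs at most $2B'-2^iB'g$.
A segment has at most $\ell=\log_2(2K)$ stages.

Consider a segment that ends by a refutation in stage $i$.
Then $g>2^{-i}\ge1/(2K)$ during the segment.
If $2^{i-1}g\ge2\ell$, then $i\ge2$, and the completed stage $i-1$ makes the cost of the segment at most $2B'\ell-2^{i-1}B'g\le0$.
Otherwise the refutation reduces $g$ by $2^{-i}>g/(4\ell)$, which can happen only $O(\ell^2)$ times.
Each of these segments, and the final one, costs at most $2B'\ell$.
Hence $\Gamma=O(B'\ell^3)$.
Atypical tapes again add at most $2$ to $\E\,\Gamma$, and Lemma~\ref{lem:decomp} applies.
\end{proof}

\subsection{Finite Plays and Reward Machines}\label{sec:ext}

The bounds do not depend on the probabilities of any die.
We may therefore add a coin of arbitrary bias at essentially no cost.

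\medskip\noindent\textbf{Finite Plays.}
Following the reduction of~\cite{Hahn20}, normalise the priorities of $G$ to lie in $\{0,\dots,n\}$.
Let $G^\epsilon$ stop with probability $\epsilon^{n+1-j}$ at each visit to a node of priority $j$, with payoff $1$ if $j$ is even and $0$ otherwise.
Its plays are almost surely finite.
Under a positional pair, as $\epsilon\to0$, the play reaches a bottom component with probability tending to $1$, and there the largest priority dominates the stopping probability.
So $\val(G^\epsilon)\to\val(G)$ by Theorem~\ref{thm:det}.
The game $G^\epsilon$ needs one extra coin and $O(n^2)$ nodes.
Likewise, a normalised discounted sum of rational rewards in $[0,1]$ is the expected payoff of a game that stops with probability $1-\lambda$ after each step and pays the last reward.

\begin{corollary}
The bounds of Theorems~\ref{thm:main} and~\ref{thm:fixed} hold for the stopped games $G_k^\epsilon$, uniformly in $\epsilon\in(0,1)$.
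Their bounds for arenas also hold for discounted reward machines with $m$ states, uniformly in the discount factor $\lambda$.
\end{corollary}

Choosing the parameter of such a translation conservatively thus lengthens the plays, but leaves the regret bound unchanged.

\medskip\noindent\textbf{Omega-Regular Reward Machines.}
An $\omega$-regular reward machine~\cite{Hahn23} is a B\"uchi automaton with rewards on its transitions, whose nondeterminism is resolved by the learner.
We take it to be complete, with $m$ states and rewards $\rho_i\in[0,1]$.
For a weight $\kappa\in[0,1]$, let the payoff of a play be
\[
\kappa\cdot\mathbf 1\{\text{the run is accepting}\}+(1-\kappa)\,\rho,\qquad\text{where }\rho=(1-\lambda)\sum_{i\ge0}\lambda^i\rho_i .
\]

\begin{corollary}
The bounds of Theorems~\ref{thm:main} and~\ref{thm:fixed} for arenas hold for these payoffs, uniformly in $\kappa$, with $m/(1-\lambda)$ in place of $m$.
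Let $R$ be the resulting bound for a fixed machine.
Suppose that some strategy guarantees almost-sure acceptance and $\E\rho\ge\rho^*$.
Then, for a suitable $\kappa$ that depends only on $R$ and $K$, the expected number of rejected plays and the expected shortfall of the total reward from $K\rho^*$ are both $O(\sqrt{RK})$.
\end{corollary}
\begin{proof}
Unfold the product for $H=\lceil\ln K/(1-\lambda)\rceil$ steps.
Store the step number and the partial sum of $\rho$, rounding each term down to a multiple of $1/(HK)$.
Then toss a coin: with probability $1-\kappa$ stop and pay the stored sum, and otherwise continue with the B\"uchi condition.
This game has size polynomial in $S,A,m,H$, and $K$.
In a real play, the learner tosses the coin privately and always acts as if it said to continue.
She reports the possibly stopped play to her algorithm.
Expected payoffs and values change by at most $2/K$, which proves the first claim.

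Let $V$ be the expected number of rejected plays, and let $V'\ge-K$ be the expected shortfall.
The value is at least $\kappa+(1-\kappa)\rho^*$, so $\kappa V+(1-\kappa)V'\le R$.
If $R\le K/4$, take $1-\kappa=\sqrt{R/K}$.
Otherwise the claim is trivial.
\end{proof}

\section{Lower Bounds}

Theorem~\ref{thm:main} pays for about $d\log m$ bits on each of $d$ faces, and for searching $|Z|$ dice per bit.
An opponent can enforce all three factors.
The lower bounds hold for arbitrary learners, who may randomise and adapt during a play.

\begin{theorem}\label{thm:lower}
There is a constant $c_0>0$ such that, for $S\ge7$, $A\ge2$, $m\ge(SA)^6$, and $2\le K\le m^{c_0S^2A}$,
\[
R(S,A,m,K)\ge c_0\min\Big\{K,\ \sqrt{S^5A^3K\ln m/\ln K}\Big\}.
\]
This holds even for automata whose only way to accept is to reach an accepting sink.
\end{theorem}
\begin{proof}
\emph{The arena.}
Take a set $X$ of learner states and a set $Y$ of opponent states, each of size $\lfloor(S-1)/2\rfloor$, and a sink.
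A remaining state is unreachable.
The play starts in $x_0\in X$.
On $X$, the first action moves round a cycle through $X$, and every other action rolls a die with outcomes in $Y$.
On $Y$, the first action returns to $x_0$, and the other actions \emph{stop} by moving to the sink.
The learner can thus roll any of these $|X|(A-1)$ dice, and the opponent can stop after each roll.
Put
\[
r=\Big\lfloor\frac{|X|(A-1)-1}2\Big\rfloor,\qquad\ell=|Y|-1,\qquad g=r\ell,\qquad M=\lfloor\sqrt m\rfloor .
\]
One die is a fair coin, $r$ dice are \emph{arms}, and $r$ dice are \emph{clocks}.
A remaining die is deterministic.
Each arm and each clock has $\ell$ \emph{rare} faces and one default face, which takes the remaining probability.
For a small $\xi>0$, the $g$ rare clock faces have probabilities $\xi^{M^i}$, for $0\le i<g$.

Write an integer $1\le t<M^g$ in base $M$ as $\sum_ia_iM^i$.
A \emph{$t$-test} rolls, for each $i$, the die of the $i$-th rare clock face $a_i$ times.
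It fails as soon as a roll misses the required face.
It succeeds with probability $\xi^t$ and can be monitored with at most $g(M-1)$ automaton states.

\emph{The objectives.}
An \emph{offer} lists some arms, and for each a rare face and a threshold $t$.
Its automaton takes the first roll as the learner's choice.
If she rolls the coin, the outcome decides the play.
If she rolls a listed arm, a \emph{race} begins, in which she must alternate between rolling this arm and performing its $t$-test.
The automaton accepts if the listed face appears, and rejects if a test succeeds.
Any other roll leads to rejection, and so does never reaching a decision.
If the opponent stops before a decision, he \emph{resigns} and the automaton accepts.
This needs at most $3+rgM\le m$ states.

The rare faces of the arms will have probabilities $\xi^x$ with $x\in\{\frac12,\frac32,\dots\}$.
A listed arm is \emph{live} if its listed face has $x<t$, and \emph{dead} otherwise.
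The value is at least $1/2$, and it is at least $1-\sqrt\xi$ if some arm is live.
Our opponent resigns at once if a live arm is chosen.
Otherwise he stops at the first opportunity after the play has been decided.

\emph{The unknown probabilities.}
Let $Q=K+1$, $c=\lfloor g\ln M/(2\ln Q)\rfloor$, and $C=c\ell$.
For small $c_0$ we have $c\ge1$, and hence $C=\Omega(S^3A\ln m/\ln K)$.
Also $\ell Q^c\le M^g$.
We use $r_0=\min\{r,\lfloor K/2\rfloor\}$ arms and make the others deterministic.
Put
\[
T=\max\big\{2r_0,\lceil\sqrt{2K/C}\,\rceil\big\}\le K,\qquad W=\lfloor K/T\rfloor .
\]
The first $WT$ plays form $W$ \emph{windows} of length $T$.
The remaining plays have the trivially true objective.

For each used arm $z$ and each window $j$, draw an independent bit $\chi_{z,j}$ that is $1$ with probability $1/T$.
We encode these bits in the probabilities of $z$.
Let $j_1<j_2<\cdots$ be the windows with $\chi_{z,j}=1$, and let $j_0=0$.
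Define the digits $y_i=j_i-j_{i-1}-1$, with $y_i=W$ if $j_i$ does not exist.
For $0\le q<\ell$, rare face $q$ of $z$ gets the exponent
\[
x_q=qQ^c+\sum_{i=1}^cy_{qc+i}\,Q^{c-i}+\tfrac12 .
\]

All plays of window $j$ use one offer.
Suppose that $z$ has $s$ ones in earlier windows.
If $s\ge C$, then $z$ is not listed.
Otherwise write $s=qc+i-1$ with $1\le i\le c$, and list $z$ with face $q$ and threshold
\[
t=qQ^c+\sum_{i'<i}y_{qc+i'}\,Q^{c-i'}+(j-j_s)\,Q^{c-i}.
\]
The offer depends only on the bits of earlier windows, and $1\le t<(q+1)Q^c\le M^g$.
We have $x_q<t$ exactly if $y_{s+1}<j-j_s$.
So $z$ is live exactly if $\chi_{z,j}=1$.
Call face $q'$ \emph{finished} if $(q'+1)c\le s$.
The probability of a finished face is determined by the bits of earlier windows.
If $z$ is dead, all its unfinished faces have exponent at least $t+\frac12$.

\emph{What the learner sees.}
Each play has at most two rolls of arms outside a race.
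A race is only run for a dead arm, and rolls it at most $\xi^{-t}$ times in expectation.
The probability that an unfinished face ever appears is therefore at most $3K\ell\sqrt\xi$.
Since $\xi$ can be arbitrarily small, it suffices to analyse the idealised process in which unfinished faces are replaced by the default face.
There, the observations in window $j$ do not depend on the bits of later windows.
They depend on the bits of window $j$ only through resignations.

Up to an error that vanishes with $\xi$, the regret is at least the expected sum of the following nonnegative charges.
If no arm is live, a play that chooses a listed arm is charged $1/2$.
If some arm is live, a play that does not choose a live arm is charged $1/2$.

\emph{The regret.}
Fix a window, the past, and all randomness other than the bits of this window.
Let $r'$ arms be listed, and let $r''$ be the number of them that the learner tries in this window when all are dead.
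With probability at least $1-r'/T\ge1/2$ all arms are dead, and she is charged at least $r''/2$.
For each of the other $r'-r''$ arms, with probability at least $1/(2T)$ it is the only live arm.
In that case she behaves as if all were dead, never tries it, and is charged $T/2$.
The expected charge of the window is thus at least $r'/4$.

An arm has $W/T\le K/T^2\le C/2$ ones in expectation.
By Markov's inequality, it is listed in a given window with probability at least $1/2$.
The total expected charge is at least
\[
\frac{r_0W}8\ge\frac{r_0K}{16T}=\Omega\big(\min\{K,\,r\sqrt{CK}\}\big).
\]
Since $r^2C=\Omega(S^5A^3\ln m/\ln K)$, some choice of the bits gives the claimed regret.
\end{proof}

For a fixed objective, let the same arena have $\Theta(SA)$ biased coins as its dice, and let the first roll decide the play.
The bandit lower bound~\cite{Auer02} then gives regret $\Omega(\min\{K,\sqrt{SAK}\})$.
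So the leading term of Theorem~\ref{thm:fixed} is optimal, up to logarithmic factors, for arenas of bounded branching and automata of polynomial size.
The dependence on $m$ cannot be dropped either.

\begin{proposition}\label{prop:fixed}
For all sufficiently large $m$, there is a single objective with at most $m$ states on which every learner has regret $\Omega(\min\{K,\log m\})$ for some arena with eight states and two actions and some opponent.
\end{proposition}
\begin{proof}
Use the arena above with $|X|=|Y|=3$ and $A=2$.
Let its three dice be one clock and two arms, each with a single rare face.
Their probabilities are $\xi$, $\xi^x$, and $\xi^{Q-x}$, where $Q=2^c$ and $x$ is uniform in $\{\frac12,\frac32,\dots,Q-\frac12\}$.
Add a new initial state, in which the opponent can either loop or move to $x_0$.
By looping $t-1$ times he names a threshold $t\in\{1,\dots,Q-1\}$; looping more often counts as resigning.
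The learner is then offered the first arm with threshold $t$ and the second with threshold $Q-t$.
A $t$-test asks for $t$ consecutive rare clock faces.
The automaton needs $O(Q^2)$ states, so we can take $c=\Omega(\log m)$.
Exactly one arm is live for every $t$, so the value is at least $1-\sqrt\xi$.

In play $k\le c$, the opponent names the midpoint of the interval given by the first $k-1$ bits of $x-\frac12$.
He resigns and stops as before.
In the idealised process, the learner's choice is independent of the $k$-th bit, which determines the live arm.
She therefore loses with probability at least $1/2$.
In later plays the opponent plays optimally, so these have nonnegative expected regret.
Now let $\xi$ be small.
\end{proof}

\section{Conclusion}

Rare transitions make it impossible to bound the time needed to learn an $\omega$-regular objective.
This paper shows that they do not prevent a polynomial bound on the regret in plays, even against an opponent who knows the environment and chooses what to reveal.
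The reason is that finite automata can only compare an unseen probability with monomials in the observed ones.
Counting these comparisons gives the minimax regret for changing objectives, up to logarithmic factors.
Two questions remain open.
For a fixed objective, we do not know the best additive term in Theorem~\ref{thm:fixed}.
We also do not know whether a polynomial regret bound can be attained with polynomially many calls to a solver for stochastic parity games.

\end{document}
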